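# Second Eigenvalue Tests After Spectral Splitting of Sparse Erdős–Rényi Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential and hierarchical estimators of the number of communities split a network by its eigenvectors, and then use the second eigenvalue of each piece to test whether it is an Erdős–Rényi graph. Their null theory covers pieces that are true blocks. We ask what the test sees when a true block has been split, so that the piece is a function of the edges being tested. For graphs of average degree at least $n^\tau$, with any $\tau>0$, we find the limit of the second eigenvalue of the subgraph induced by a cell of a spectral embedding. For the top nontrivial eigenvectors, a cell with Gaussian mass $\pi$ and largest conditional variance $\sigma^2$ produces an outlier if and only if $\sigma^2(2\sqrt\pi-\pi)>1$. Convex cells never do. Thus all $K$-means clusters of linear size, and the positive and negative sets of all nontrivial eigenvectors, have the spectral edges of an Erdős–Rényi graph. For Gaussian edge weights we prove more: the statistics of a block and of its convex pieces converge to independent Tracy–Widom variables.

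## 1. Introduction

### 1.1. Motivation

The sequential multiple test (SMT) of Jha, Li and Barnett (2022, 2025) clusters a network and computes the second eigenvalue of each scaled diagonal block. It stops when all of these are close to 2, the value for an Erdős–Rényi graph. In its hierarchical version, a rejected block is cut along the signs of its second eigenvector, and both halves are tested in turn.

A test of positive level will sometimes reject a true block. The next pieces are then chosen from the noise, and the same noise is used to test them. If this selection creates an outlying eigenvalue, one false rejection forces another. This leads to a basic question: *do the spectral clusters of an Erdős–Rényi graph pass the Erdős–Rényi test?*

### 1.2. Background

Tracy–Widom tests for block structure were developed by Bickel and Sarkar (2016) and Lei (2016), and recursive bipartitioning was analysed by Li et al. (2022). Edge universality for sparse graphs is treated in Lee and Schnelli (2018) and He, Huang and Wang (2025). These null results concern node sets that are fixed or exactly recovered.

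Splits of a true block are usually avoided in the analysis. Jin et al. (2023) point out the lack of tools for overfitted models and design a procedure that does not need them. Chen et al. (2026) condition on all earlier splits being correct. Post-selection inference for networks (Ancell, Witten and Kessler, 2025; Auerbach, Auerbach and McKenzie, 2026) treats the edge densities of selected groups.

The two halves of a sign split are also studied as nodal domains. Dekel, Lee and Linial (2011) bounded their number, and Huang and Rudelson (2020) showed that their sizes are balanced. To our knowledge, the spectral edges of the graphs they induce have not been determined.

This paper proves three results. i) We find the limiting spectral edges of the subgraph selected by a cell of a spectral embedding, with an exact threshold for outliers. ii) We show that convex cells never cross this threshold, even when they are fitted to the data. iii) For Gaussian weights, we show that convex splitting leaves the Tracy–Widom calibration intact. Section 2 sets up the problem, Section 3 states the results, Section 4 evaluates the limit in examples, and Section 5 describes what remains open. All proofs are in the Supplement.

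## 2. Preliminaries

### 2.1. Erdős–Rényi Blocks and Spectral Clusters

Let $A$ be the adjacency matrix of $G(n,p)$. We make one assumption on $p$.

**A.1** (Sparsity) $n^{-1+\tau}\le p\le 1/2$ for a fixed $\tau>0$.

Put $d=np(1-p)$, $M=A/\sqrt d$ and $W=M-\mathbb EM$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$, with orthonormal eigenvectors $v_i$. For a node set $S$ with observed edge density $\hat p_S$, SMT uses the second eigenvalue of
$$\hat M_S=A_{S\times S}\big/\sqrt{|S|\hat p_S(1-\hat p_S)}.$$

Fix $k\ge1$. A *spectral embedding* is a matrix $X=\sqrt n\,(\pm v_{i_1},\dots,\pm v_{i_k})$ with $2\le i_1<\dots<i_k\le n$. Its rows are denoted $x_j$, and $\Theta=\operatorname{diag}(\lambda_{i_1},\dots,\lambda_{i_k})$. The *leading* embedding uses $v_2,\dots,v_{k+1}$ and has $\Theta\to2I$. A set $\Omega\subset\mathbb R^k$ selects the cluster
$$S_X(\Omega)=\{j:x_j\in\Omega\}.$$

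Let $\gamma$ be the law of $Z\sim N(0,I_k)$. A *cell* is a Borel set $\Omega$ with $\gamma(\partial\Omega)=0$. For a cell of positive mass, write
$$\pi=\gamma(\Omega),\qquad \Sigma=\operatorname{Cov}(Z\mid Z\in\Omega),\qquad \Gamma=\pi\Sigma,\qquad\sigma^2=\|\Sigma\|.$$
If $\pi\ge\pi_0>0$, then $c_0I\preceq\Gamma\preceq I$ with $c_0=c_0(\pi_0)>0$. The lower bound holds because every unit projection of $Z$ has conditional density at most $1/\pi_0$.

### 2.2. Main Idea

Heuristically, $W$ acts as $\Theta$ on the columns of $X$ and as fresh noise on their orthogonal complement. Its restriction to a cluster is then a finite-rank deformation of a smaller noise matrix. The corresponding Schur complement leads to the following definitions. For $s\ge\sqrt\pi$, let
$$\mu(s)=s+\frac\pi s,\qquad Q(s)=s\Gamma^{-1}+\frac\pi sI-\Theta,$$
and set
$$s_*=\min\{s\ge\sqrt\pi:Q(s)\succeq0\},\qquad \mu_*=\mu(s_*),\qquad L(\Omega,\Theta)=\mu_*/\sqrt\pi\ge2. \tag{1}$$
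Since $\Gamma\preceq I$,
$$Q(s)-Q(s')\succeq(\mu(s)-\mu(s'))I\qquad(s\ge s'\ge\sqrt\pi). \tag{2}$$
In particular, $\mu_*$ is 1-Lipschitz in $\Theta$. If $\Theta\preceq2I$, then $Q(s)\succeq(\mu(s)-2)I$, so $s_*\le\mu_*\le2$.

A Bernoulli matrix cannot usefully be conditioned on an eigenvector. We instead prove the Gaussian statement for *all approximate* eigenvectors at once, with an exponentially small failure probability. In this form it transfers to graphs, for test vectors without large coordinates. Large coordinates are handled separately, by showing that no node has more than its share of neighbours in the cluster.

#### 2.2.1. Known Estimates

**Theorem 2.1** (Erdős et al., 2013, Section 2; He, Huang and Wang, 2025, Corollary 1.5, Proposition 2.4 and Corollary 2.5). *Assume A.1 and fix $c>0$. With probability tending to one:*

*(a) $\|W\|\le2+c$.*

*(b) $\|v_i\|_\infty\le n^{c-1/2}$ and $|\mathbf 1^\top v_i|\le n^c/\sqrt d$ for all $i\ge2$.*

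*(c) For $|\operatorname{Re}z|\le3$ and $\eta=\operatorname{Im}z\in[1/n,1]$, every entry of $(M-z)^{-1}-m_{sc}(z)I$ has modulus at most $n^c(d^{-1/2}+(n\eta)^{-1/2})$. Here $m_{sc}$ is the Stieltjes transform of the semicircle law, and $1/5\le|m_{sc}|\le1$ on this domain.*

**Theorem 2.2** (Brascamp and Lieb, 1976). *Under a density proportional to $e^{-a\|x\|^2/2}$ times a log-concave function, $\operatorname{Var}f\le a^{-1}\mathbb E\|\nabla f\|^2$. In particular, $\Sigma\preceq I$ for convex $\Omega$.*

Let $\mathcal H_S$ be the space of vectors that are supported on $S$ and sum to zero. Write $H_{\mathcal H}$ for the compression of a matrix $H$ to a subspace $\mathcal H$. Uniformly over sets with $|S|\ge cn$,
$$\lambda_2(\hat M_S)=\sqrt{n/|S|}\,\lambda_{\max}(W_{\mathcal H_S})+o_P(1),\qquad \lambda_{\min}(\hat M_S)=\sqrt{n/|S|}\,\lambda_{\min}(W_{\mathcal H_S})+o_P(1). \tag{3}$$
Indeed, (a) gives $\hat p_S=p(1+O(d^{-1/2}))$. Moreover $M_{S\times S}=W_{S\times S}+pd^{-1/2}(\mathbf 1\mathbf 1^\top-I)$. The rank-one term has size of order $\sqrt d$, so by a Schur complement it decouples from $\mathcal H_S$ up to $O(d^{-1/2})$.

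## 3. Main Results

### 3.1. Asymptotic Value of the Second Eigenvalue

**Theorem 3.1** [Spectral Edges of a Cluster]. *Assume A.1. For all $\epsilon,\pi_0>0$ there is $\delta=\delta(\epsilon,\pi_0,k)>0$ with the following property. Let $\Omega\subset\Omega'$ be cells with $\gamma(\Omega)\ge\pi_0$ and $\gamma(\Omega'\setminus\Omega)<\delta$. With probability tending to one, for every spectral embedding $X$ and every $S$ with $S_X(\Omega)\subset S\subset S_X(\Omega')$,*
$$|\lambda_2(\hat M_S)-L(\Omega,\Theta)|\le\epsilon,\qquad|\lambda_{\min}(\hat M_S)+L(\Omega,-\Theta)|\le\epsilon.$$

*Proof.* See Sections S.1–S.5. ∎

Take $\Omega'=\Omega$ and the leading embedding. With $s=\sqrt\pi\,t$ and $\Theta=2I$, the condition $Q(s)\succeq0$ reads $t^2-2\sqrt\pi\sigma^2t+\pi\sigma^2\ge0$. Hence, in probability,
$$\lambda_2(\hat M_{S_X(\Omega)})\to\begin{cases}2,&\sigma^2(2\sqrt\pi-\pi)\le1,\\[2pt] t+1/t\ \text{ with }\ t=\sqrt\pi\big(\sigma^2+\sigma\sqrt{\sigma^2-1}\big),&\sigma^2(2\sqrt\pi-\pi)>1.\end{cases} \tag{4}$$
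In the second case the SMT statistic grows like $n^{2/3}$, although the graph has no communities. The conditional mean of the cell does not appear in (4), because the first eigenvalue of the cluster absorbs it.

**Corollary 3.2** [Convex Clusters Have No Outliers]. *Assume A.1 and fix $\epsilon,\pi_0>0$. With probability tending to one, for every spectral embedding $X$ and every convex $\Omega$ such that $S=S_X(\Omega)$ has at least $\pi_0n$ nodes,*
$$|\lambda_2(\hat M_S)-2|\le\epsilon,\qquad|\lambda_{\min}(\hat M_S)+2|\le\epsilon.$$

*Proof.* See Section S.5. ∎

Here $\Omega$ may depend on $A$ in any way. The corollary therefore covers the nearest-centre clusters from every iteration of $K$-means on $X$. It also covers the positive and negative sets of all $n-1$ nontrivial eigenvectors simultaneously. A stopping rule with a fixed margin, $\lambda_2\le2+\epsilon$, accepts all of these sets.

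### 3.2. Asymptotic Null Distribution

We reach the Tracy–Widom scale for Gaussian weights. Let $G$ be a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Let $Y=m\mathbf 1\mathbf 1^\top+\sqrt n\,G$, where the mean weight $m$ is arbitrary. In line with (3), define
$$T(S)=|S|^{2/3}\big(|S|^{-1/2}\lambda_{\max}(Y_{\mathcal H_S})-2\big).$$
Let $X$ be $\sqrt n$ times the top $k$ eigenvectors of $Y_{\mathcal H_{[n]}}$, with independent random signs. We consider partitions of the following kind.

**A.2** (Convex splitting) $K\ge2$ is fixed, and the partition $S_1,\dots,S_K$ is a function of $X$ and of independent randomness. Each $S_l$ equals $S_X(\Omega_l)$ for a random convex set $\Omega_l$, and $P(\min_l|S_l|\ge\pi_0n)\to1$.

**Theorem 3.3** [Null Distribution After Splitting]. *Under A.2, the variables $T([n]),T(S_1),\dots,T(S_K)$ converge jointly in distribution to $K+1$ independent $TW_1$ variables.*

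*Proof.* See Section S.6. ∎

Suppose the parent block is falsely rejected at level $\alpha$. The conditional probability that all $K$ pieces are then accepted at level $\alpha$ tends to $(1-\alpha)^K$, as it would with fresh data.

### 3.3. Comparison with Existing Results

Theorem 3.1 cannot be obtained from fixed-set results by a union bound over node sets. Table 1 exhibits sets of size about $n/2$ that fail the test, so any proof must use how the cluster was formed. The nodal domain results cited above give counts and sizes, whereas Corollary 3.2 gives the sharp spectral edges inside each domain.

Several ingredients have antecedents.

- The transition in (4) is of the type found by Baik, Ben Arous and Péché (2005).
- Backhausz and Szegedy (2019) proved Gaussian behaviour for all approximate eigenvectors of random regular graphs. Our net argument in a random subspace follows Milman's proof of Dvoretzky's theorem.
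- Celentano (2024) bounded Gaussian quadratic forms that depend on a fixed number of message passing iterates. Our selection uses exact eigenvectors of a sparse graph, including bulk ones.
- We use Lindeberg replacement (Chatterjee, 2006) with a smoothed min–max (Peccati and Turchi, 2023), and we separate large from small coordinates in the spirit of Friedman, Kahn and Szemerédi (1989).
- Theorem 3.3 uses eigenvalue sticking, as in Benaych-Georges, Guionnet and Maïda (2011). Decorrelation between a Wigner matrix and one fixed minor is known from Bao et al. (2025).

## 4. Numerical Examples

Table 1 evaluates (4) for cells of the second eigenvector. The entries are limits computed from the formula, not simulation results. The half of the nodes with the largest values of $v_2$ has no outlier, while the half with the largest absolute values has one.

**Table 1.** Limit of $\lambda_2(\hat M_S)$ for $k=1$ and $\Theta=2$.

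| Cell | $\pi$ | $\sigma^2$ | $\sigma^2(2\sqrt\pi-\pi)$ | Limit |
|---|---|---|---|---|
| $x>0$ | 0.5 | 0.36 | 0.33 | 2 |
| $\lvert x\rvert>0.6745$ | 0.5 | 1.86 | 1.70 | 2.66 |
| $\lvert x\rvert>1$ | 0.317 | 2.53 | 2.04 | 2.92 |
| $\lvert x\rvert>2$ | 0.0455 | 5.75 | 2.19 | 2.77 |
| $\lvert x\rvert>3$ | 0.0027 | 10.85 | 1.10 | 2.01 |
| $\lvert x\rvert>3.5$ | 0.00047 | 14.13 | 0.60 | 2 |

## 5. Discussion

Whether a spectral cluster of a null block shows an outlier is decided by the mass and covariance of its cell. Sign splits and $K$-means produce none because their cells are convex.

For Bernoulli edges our result is first order. We have not proved the Tracy–Widom limit in that case, so Theorem 3.3 does not establish the exact level of SMT on graphs. We also treat only one round of splitting of one null block, using adjacency eigenvectors. Deeper recursion, Laplacian embeddings, and embeddings that mix several true blocks are not covered.

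## Supplementary Materials

An event is *exponentially likely* if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$. A spectrum is *$\eta$-regular* if each ordered eigenvalue is within $\eta$ of its semicircle quantile. For fixed $\eta$, this is exponentially likely for the GOE (Anderson, Guionnet and Zeitouni, 2010, Chapter 2).

Put $\kappa=\tau/100$. A vector is *flat* if $\|y\|_\infty\le n^{\kappa-1/2}$. A subscript $J$ denotes restriction to the rows in $J$.

### S.1. The Gaussian Matrix

Fix a cell $\Omega$ with $\pi\ge\pi_0$ and a diagonal $\Theta$ with $\|\Theta\|\le2$. Call $S$ *$(\delta,\zeta)$-admissible* for a symmetric matrix $H$, with *witness* $V\in\mathbb R^{n\times k}$, if
$$\|V^\top V-I\|\le\zeta,\qquad\|HV-V\Theta\|\le\zeta,\qquad|S\,\triangle\,S_{\sqrt nV}(\Omega)|\le\delta n.$$
For deterministic vectors $h,u$ of norm at most 3, consider three properties.

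- **(P1)** $\big|\sum_{j\in S}u_j-\pi\sum_ju_j\big|\le\epsilon\sqrt n$.
- **(P2)** $y^\top Hy+2h^\top y\le\mu_*\|y\|^2+\|h_S\|^2/s_*+\epsilon$ for all flat $y\in\mathcal H_S$ with $\|y\|\le1$.
- **(P3)** $y^\top Hy\ge\mu_*-\epsilon$ for some flat unit vector $y\in\mathcal H_S$.

In their *strong form*, (P2) holds without flatness and the vector in (P3) has $\|y\|_\infty\le n^{-1/2}\log n$.

**Proposition S.1.** *For every $\epsilon>0$ there are $\delta(\epsilon,\pi_0,k)>0$ and $\zeta>0$ such that it is exponentially likely that all $(\delta,\zeta)$-admissible sets for $G$ satisfy (P1)–(P3) in the strong form. The constants are uniform in $\Theta,h,u$.*

*Proof.* **Step 1: a planted frame and a fixed set.** Let $V$ be deterministic with orthonormal columns. Put $P=I-VV^\top$ and $G^\star=V\Theta V^\top+PGP$. Let $\Pi$ be the projection onto $\mathcal H_S$, and put $\hat\Gamma=V^\top\Pi V$. Suppose that
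$$\max\Big\{\big||S|/n-\pi\big|,\ \|\hat\Gamma-\Gamma\|,\ \|V^\top\Pi h\|,\ \max_{|J|\le n/\log n}\|V_J\|\Big\}\le\epsilon_1. \tag{S1}$$
We claim that strong (P2) and (P3) hold for $(G^\star,S)$ with tolerance $\epsilon/2$ and probability at least $1-e^{-c_1n}$. Here $\epsilon_1$ and $c_1$ depend only on $\epsilon,\pi_0,k$.

Let $\mathcal K$ be the span of $\Pi h$ and the columns of $\Pi V$, and let $\mathcal N=\mathcal H_S\ominus\mathcal K$. Then $\mathcal N$ is orthogonal to $V$ and to $P\mathcal K$. For $w\in\mathcal K$, put $b=V^\top w$, $w_1=\Pi V\hat\Gamma^{-1}b$ and $w_2=w-w_1$. Then
$$\|w\|^2=b^\top\hat\Gamma^{-1}b+\|w_2\|^2,\qquad\|Pw\|^2=\|w\|^2-\|b\|^2.$$
Let $g$ be the projection of $GPw$ onto $\mathcal N$. For $\mu>\lambda_{\max}(G_{\mathcal N})$ and $R=(\mu-G_{\mathcal N})^{-1}$, completing the square gives
$$\min_{y\in w+\mathcal N}y^\top(\mu-G^\star)y=\mu\|w\|^2-b^\top\Theta b-(Pw)^\top GPw-g^\top Rg. \tag{S2}$$

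Choose constants $\epsilon_1\ll\epsilon_2\ll\epsilon$, and take $\mu=\mu(s)$ for a fixed $s\in[\sqrt\pi+\epsilon_2,3]$. The block $G_{\mathcal N}$ is a GOE block of dimension close to $\pi n$. By regularity, its top eigenvalue is close to $2\sqrt\pi$ and $n^{-1}\operatorname{tr}R$ is close to $\pi/s$. The vector $g$ is independent of this block and has law $N(0,\|Pw\|^2I/n)$. Also $\dim\mathcal K\le k+1$. By concentration of Gaussian quadratic forms, it is exponentially likely that for all $w\in\mathcal K$,
$$\Big|\min_{y\in w+\mathcal N}y^\top(\mu(s)-G^\star)y-b^\top Q(s)b-s\|w_2\|^2\Big|\le\epsilon_2\|w\|^2. \tag{S3}$$

For (P2), take $s=s_*+\epsilon_2$, so that $Q(s)\succeq0$. We have $h^\top y=h^\top w_1+h^\top w_2$. Here $|h^\top w_1|\le C\epsilon_1$ and $2h^\top w_2\le s\|w_2\|^2+\|h_S\|^2/s$. Together with (S3), this gives (P2).

For (P3) we may take $h=0$. If $\mu_*\le2\sqrt\pi+\epsilon/8$, the block $G_{\mathcal N}$ already has an eigenvalue above $\mu_*-\epsilon/4$. Otherwise choose $s$ with $\mu(s)=\mu_*-\epsilon/16$. Since $Q(s_*)$ is singular, (2) shows that $Q(s)$ has an eigenvalue at most $-\epsilon/16$. Then (S3) gives $\lambda_{\max}(G^\star_{\mathcal H_S})\ge\mu(s)$.

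It remains to flatten the top eigenvector $y=w_1+y_0$, where $y_0\in\mathcal N$. Let $J$ be the set of its coordinates of modulus above $\frac12n^{-1/2}\log n$, so that $|J|\le4n/\log^2n$. By (S1), $\|(w_1)_J\|\le C\epsilon_1$. By rotation invariance, the direction of $y_0$ is uniform in $\mathcal N$. Spherical concentration and a union bound over $e^{o(n)}$ sets make $\|(y_0)_J\|\le\epsilon_2$ exponentially likely. Delete the coordinates in $J$, recentre on $S$ and normalise. This changes the quadratic form by at most $C\epsilon_2$, which proves the claim.

**Step 2: a random planted frame.** Let $Z$ be an $n\times k$ standard Gaussian matrix independent of $G$, and put $V=Z(Z^\top Z)^{-1/2}$. Call $(G^\star,V)$ *good* if strong (P1)–(P3) hold for every pair $(H,S)$ such that $\|H-G^\star\|\le\rho$ and $|S\triangle S_{\sqrt nV'}(\Omega)|\le\delta n$ for some $V'$ with $\|V'-V\|\le\rho$.

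Take $\epsilon_3\ll\epsilon_1$, then $\delta$ small in terms of $\epsilon_3$ and $c_1$, and then $\rho$ small in terms of $\delta$ and $\Omega$. The following events are exponentially likely by Bernstein's inequality, with a union bound for the third.

1. $\|V-Z/\sqrt n\|\le\rho$.
2. (P1) and (S1) hold for $S_Z(\Omega)$ with tolerance $\epsilon_3$. For $V^\top\Pi h$, use that the terms $h_j1_\Omega(z_j)(z_j-\mathbb E[z_j\mid z_j\in\Omega])$ are independent and centred.
3. Any $2\delta n$ rows of $Z/\sqrt n$ have norm at most $\epsilon_3$.
4. At most $\delta n/2$ rows of $Z$ lie within $\sqrt\rho$ of $\partial\Omega$.

If $\|V'-V\|\le\rho$, at most $4k\rho n$ rows of $\sqrt nV'$ differ from those of $Z$ by more than $\sqrt\rho$. Every relevant $S$ thus has $|S\triangle S_Z(\Omega)|\le2\delta n$. All such sets satisfy (P1) and (S1), and there are at most $e^{c_1n/2}$ of them. Conditioning on $Z$ and applying Step 1, we find that $(G^\star,V)$ is good with probability at least $1-e^{-c_2n}$ for some $c_2>0$.

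**Step 3: removing the planting.** Write $G=O\Lambda O^\top$, with $O$ Haar distributed and independent of $\Lambda$. Condition on an $\eta$-regular $\Lambda$. Let $\mathcal F$ be the set of orthonormal frames $U$ with $\|\Lambda U-U\Theta\|\le6\zeta$. By polar decomposition, every witness for $G$ lies within $\zeta$ of $O\mathcal F$.

Up to an error $6\zeta/\eta$, column $l$ of any $U\in\mathcal F$ is supported on $\{i:|\Lambda_{ii}-\Theta_{ll}|\le\eta\}$. This set has at most $2\eta n$ elements. Choose $\eta$ small in terms of $\rho$ and $c_2$, and then $\zeta\ll\rho\eta$. Then $\mathcal F$ contains a $(\rho/2)$-net of size at most $(C/\rho)^{2k\eta n}\le e^{c_2n/2}$.

Fix a net point $U$ and put $P_U=I-UU^\top$. Then $\|\Lambda-U\Theta U^\top-P_U\Lambda P_U\|\le12\zeta$. By interlacing, $\Lambda_{U^\perp}$ has a $2\eta$-regular spectrum. In the matrix $U\Theta U^\top+P_U\Lambda P_U$, replace this spectrum by that of an independent GOE block of dimension $n-k$, conditioned to be $\eta$-regular. Conjugate the result by $O$ and call it $G^\star$.

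The pair $(G^\star,OU)$ has the law in Step 2, conditioned on an event of probability at least $1/2$. Moreover $\|G-G^\star\|\le12\zeta+3\eta\le\rho$. All net points therefore give good pairs, except with probability $2e^{-c_2n/2}$. Every witness is within $\rho$ of one of these frames $OU$, and the proposition follows. ∎

### S.2. Transfer to Sparse Graphs

This section uses only $n^\tau/4\le d\le n$. It therefore applies also to principal minors of dimension $n-o(n)$, after rescaling by a factor $1+o(1)$.

**Lemma S.2.** *Let $\Psi(H)=\max_\alpha\min_\beta\psi_{\alpha\beta}(H)$, where each index takes at most $e^{n\log^2n}$ values. Suppose each $\psi_{\alpha\beta}$ is affine in $(H_{ij})_{i\le j}$, with linear coefficients bounded by $2n^{3\kappa-1}$. Then for fixed $\zeta>0$,*
$$P(\Psi(W)\ge0)\le e^{o(n)}P(\Psi(G)\ge-\zeta)+e^{-n}.$$

*Proof.* Put $B=n\log^3n$ and
$$\Xi=\sum_\alpha\Big(\sum_\beta e^{-B(\psi_{\alpha\beta}+\zeta/2)}\Big)^{-1},\qquad\Phi=(1+\Xi^{-1})^{-1}.$$
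Then $|\log\Xi-B(\Psi+\zeta/2)|\le n\log^2n$. Hence $\Phi\ge1/2$ when $\Psi\ge0$, and $\Phi\le e^{-2n}$ when $\Psi<-\zeta$.

Let $\omega=2n^{3\kappa}\log^3n$. For positive functions of one entry, the bounds $|f^{(r)}|\le C\omega^rf$, $r\le3$, are preserved by sums with the same $C$, and by reciprocals with a new constant. So $\Phi$ satisfies them with an absolute constant. In particular $e^{-C\omega|x|}\le\Phi(x)/\Phi(0)\le e^{C\omega|x|}$.

Off the diagonal, $W_{ij}$ and $G_{ij}$ have the same first two moments, and $|W_{ij}|\le d^{-1/2}\ll1/\omega$. By Taylor's formula, exchanging one such entry multiplies $\mathbb E\Phi$ by at most $1+C\omega^3/(n\sqrt d)$. A diagonal entry costs a factor $1+C\omega^2/n$. The product of all these factors is $e^{o(n)}$. ∎

**Proposition S.3.** *With smaller $\delta(\epsilon,\pi_0,k)$ and $\zeta$, it is exponentially likely that (P1)–(P3) hold for all $(\delta,\zeta)$-admissible sets for $W$ whose witness has flat columns. The same holds for $-W$.*

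*Proof.* Take $(\delta_0,\zeta_0)$ from Proposition S.1 with tolerance $\epsilon/2$. Set $\delta=\delta_0/2$ and $\zeta=\min(\zeta_0/(4k),\epsilon/8)$. Let $\mathcal Z=\{z:\|z\|\le1,\ \|z\|_\infty\le n^{2\kappa-1/2}\}$.

On the failure event there is a pair $(S,V)$ with
$$z^\top(W-\Theta_{ll})V_{\cdot l}\le\zeta\qquad\text{for all }l\le k\text{ and }z\in\mathcal Z.$$
In addition, (P1) fails, or one $y$ violates (P2), or every $y$ violates (P3). The remaining requirements on $(S,V,y)$ do not involve $W$. For each $S$, replace the allowed $V$, $y$ and $z$ by $n^{-2}$-nets inside the allowed sets. This changes the inequalities by $o(1)$, and puts each of the three cases in the form of Lemma S.2.

It therefore suffices to bound the probability of the same event for $G$, with the inequalities relaxed by $2\zeta$. We may assume $\|G\|\le3$.

Let $r_l=(G-\Theta_{ll})V_{\cdot l}$, and let $J_l$ index its $\lceil n^{1-4\kappa}\rceil$ coordinates of largest modulus. Clip $r_l$ at the smallest modulus on $J_l$. If the result is nonzero, its normalisation belongs to $\mathcal Z$. Testing against it gives $\|(r_l)_{J_l^c}\|\le3\zeta$.

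Put $J=\bigcup_lJ_l$. Flat vectors have norm $o(1)$ on $J$. Hence $S\setminus J$ is $(\delta_0,\zeta_0)$-admissible for the rescaled GOE minor on $J^c$, with witness $V_{J^c}\sqrt{n/|J^c|}$. It violates the strong form of one of (P1)–(P3) with tolerance $\epsilon/2$. For (P2), restrict $y$ to $J^c$ and recentre it. For (P3), extend any candidate vector by zero. Proposition S.1 and a union bound over the $e^{o(n)}$ sets $J$ finish the proof. The sign of $W$ played no role. ∎

### S.3. Degrees into a Cluster

**Lemma S.4.** *For every Lipschitz $f:\mathbb R^k\to[0,1]$,*
$$\max_X\max_i\Big|\sum_j(W_{ij}^2-1/n)f(x_j)\Big|\to0\quad\text{in probability}.$$

*Proof.* Let $\eta=n^{-1+\tau/4}$. For a nontrivial eigenpair $(\lambda,v)$, choose $z$ with $\operatorname{Im}z=\eta$, $\operatorname{Re}z\in\eta\mathbb Z\cap[-3,3]$ and $|\lambda-z|\le2\eta$. Let $R=(M-z)^{-1}$, and let $R^{(i)}$ be the resolvent with node $i$ deleted. We have $v=(\lambda-z)Rv$ and $R_{jl}=R^{(i)}_{jl}+R_{ji}R_{il}/R_{ii}$. Therefore, for $j\ne i$,
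$$v_j=(\lambda-z)(R^{(i)}v)_j+R_{ji}v_i/R_{ii}.$$
By Theorem 2.1, the last term is uniformly $o(n^{-1/2})$. Thus $(\sqrt nv_j)_{j\ne i}$ is within $o(1)$, in the supremum norm, of
$$\mathcal E_{i,z}=\{\operatorname{Re}(\sqrt n\,\eta R^{(i)}w):w\in\mathbb C^{n-1},\ \|w\|\le2\}.$$
This set is independent of row $i$ of $A$. Row $j$ of $\sqrt n\,\eta R^{(i)}$ has squared norm $n\eta\operatorname{Im}R^{(i)}_{jj}$, which is at most $2n\eta$ by Theorem 2.1.

We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). If a matrix has at most $n$ rows, each of norm at most $\varrho$, its image of the unit ball has a supremum-norm $\epsilon$-net of size $\exp(C\varrho^2\epsilon^{-2}\log n)$. So $\mathcal E_{i,z}$ has such a net of size $e^{o(d)}$.

For fixed numbers $f_j\in[0,1]$, Bernstein's inequality gives
$$P\Big(\Big|\sum_{j\ne i}(W_{ij}^2-1/n)f_j\Big|>\epsilon\Big)\le2e^{-c\epsilon^2d}.$$
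Condition on the minor and take a union bound over $k$-tuples of net points. Then sum over $i$ and the polynomially many $k$-tuples of values of $z$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

### S.4. Large Coordinates

Call $(J,a)$ a *sparse pair* if $1\le r=|J|\le n^{1-\kappa}$, $a\in n^{-2}\mathbb Z^n$ is supported on $J$, and $\|a\|\le1$. Put $m=r\log^4n$, and define
$$\xi_j=(Wa)_j^2-\sum_iW_{ij}^2a_i^2\quad(j\notin J),\qquad F=\{j\notin J:n\xi_j^2>1/m\}.$$

**Lemma S.5.** *With probability tending to one, every sparse pair satisfies*
$$|F|\le4m,\qquad n\sum_{j\notin J\cup F}\xi_j^2\le4,\qquad\Big|\sum_{j\notin J\cup F}\xi_j\Big|\le\frac2{\log n}. \tag{S4}$$
*Moreover, uniformly over sparse pairs and $s\ge\sqrt{\pi_0}$,*
$$|a^\top Wa|\le s\|a\|^2+\frac1s\sum_{i,j\in J}W_{ij}^2a_i^2+o(1). \tag{S5}$$

*Proof.* For a fixed pair, the $\xi_j$ are independent and centred, and $\mathbb E\xi_j^2\le2/n^2$. Chernoff's bound gives $\sum_j\min(n\xi_j^2,1/m)\le4$, except with probability $e^{-2m/3}$. This proves the first two bounds in (S4).

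The sum of $\xi_j1_{j\notin F}$ has mean at most $2\sqrt{m/n}$ in modulus, and its terms are bounded by $(nm)^{-1/2}$. Hoeffding's inequality gives the third bound, except with probability $2e^{-r\log^2n/2}$. There are at most $(3n^3)^r$ pairs of size $r$, so (S4) holds for all pairs.

For (S5), put $D=\log^8n$ and rank the coordinates in $J$ by decreasing $|a_i|$. Let $a^{(\ell)}$ be the part of $a$ with ranks in $[D^\ell,D^{\ell+1})$. There are at most $\log n$ parts, and $\|a^{(\ell)}\|_\infty\le D^{-\ell/2}$.

By Bernstein's inequality and a union bound, $|e^\top We'|\le qn^{-\kappa/3}$ for all $q\le n^{1-\kappa}$ and all $e,e'\in\{0,\pm1\}^n$ with at most $q$ nonzero entries. A bilinear form on a product of cubes is maximised at vertices. Taking $q=\min(D^{\ell+2},r)$, each pair of equal or adjacent parts contributes at most $D^2n^{-\kappa/3}$ to $a^\top Wa$. These contributions sum to $o(1)$.

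The remaining terms are $2\sum_{\ell\ge2}a^{(\ell)\top}Wb^{(\ell)}$, where $b^{(\ell)}=\sum_{\ell'\le\ell-2}a^{(\ell')}$. Apply (S4) to $b^{(\ell)}$. Its exceptional set has size at most $4D^{\ell-1}\log^4n$, so $a^{(\ell)}$ has norm at most $2/\log^2n$ there. Since $\|W\|\le3$, these coordinates contribute $o(1)$ in total.

At any other coordinate $j$ of part $\ell$,
$$2|a_j(Wb^{(\ell)})_j|\le sa_j^2+\frac1s\Big(\sum_{i\in J}W_{ij}^2a_i^2+|\xi_j|\Big),$$
where $\xi$ is formed from $b^{(\ell)}$. By Cauchy–Schwarz and (S4), these $|\xi_j|$ sum to at most $2\sqrt{r/n}\le2n^{-\kappa/2}$ within each part. Summing over $j$ and $\ell$ proves (S5). ∎

### S.5. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* By (3), it suffices to show that $|S|/n=\pi+O(\epsilon)$ and $\lambda_{\max}(W_{\mathcal H_S})=\mu_*+O(\epsilon)$, with constants depending only on $\pi_0$. The same argument for $(-W,-\Theta)$ gives the smallest eigenvalue. Take $\zeta$ from Proposition S.3, and take $\delta\le\epsilon/2$ at most half of the value given there.

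By Theorem 2.1, for every embedding the matrix $V=X/\sqrt n$ has entries at most $n^{-1/2+o(1)}$ and satisfies $\|WV-V\Theta\|=o(1)$. Since $\mu_*$ is Lipschitz, we may replace $\Theta$ by a point of a fixed finite net of diagonal matrices of norm at most 2, keeping $\|WV-V\Theta\|\le\zeta/2$.

Apply (P1) with $u=\mathbf 1/\sqrt n$ and arbitrarily small tolerance. For every cell $\Omega''$, it gives
$$\max_X\big||S_X(\Omega'')|/n-\gamma(\Omega'')\big|\to0\quad\text{in probability}. \tag{S6}$$
For null cells, pass to the complement. Thus every set $S$ in the theorem has the required size and is admissible. The lower bound on $\lambda_{\max}(W_{\mathcal H_S})$ is now (P3).

For the upper bound, choose a Lipschitz $f\ge1_{\Omega'}$ with values in $[0,1]$, supported in a cell of mass at most $\pi+\delta$. Lemma S.4 and (S6) give
$$\max_i\sum_{j\in S}W_{ij}^2\le\pi+\epsilon. \tag{S7}$$

For each sparse pair $(J,a)$, define vectors on $J^c$ by
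$$h_j=(Wa)_j1_{j\notin F},\qquad u_j=\sqrt n\,\xi_j1_{j\notin F}.$$
They are independent of the minor $W_{J^c\times J^c}$. By Theorem 2.1(a) and (S4), their norms are at most 3 for all pairs, with probability tending to one. Apply Proposition S.3 to the minor, conditionally on $h,u$, whenever these norm bounds hold. There are $e^{o(n)}$ sparse pairs, so its conclusion holds for all of them at once. The set $S\setminus J$ is admissible for the minor, because $\|V_J\|=o(1)$.

Let $y\in\mathcal H_S$ be a unit vector, and rank the nodes of $S$ by decreasing $|y_i|$. The interval $[n^{1-2\kappa},n^{1-\kappa}]$ contains a diverging number of disjoint windows $(r,Dr]$. On one such window of ranks, $y$ has norm $o(1)$.

Let $J$ be the first $r$ nodes, and let $a$ be $y_J$ rounded towards zero. Let $y'$ be the part of $y$ beyond rank $Dr$, recentred on $S\setminus J$. The subtracted mean is $O(\sqrt{Dr}/n)$. Hence
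$$\|y-a-y'\|=o(1),\qquad\|y'\|_\infty\le2(Dr)^{-1/2}.$$
So $y'$ is flat, and $\|y'_F\|=o(1)$ by (S4). Combining (S5) and (P2),
$$\begin{aligned}y^\top Wy&=a^\top Wa+2h^\top y'+y'^\top Wy'+o(1)\\&\le s_*\|a\|^2+\mu_*\|y'\|^2+\frac1{s_*}\Big(\sum_{i,j\in J}W_{ij}^2a_i^2+\|h_{S\setminus J}\|^2\Big)+\epsilon+o(1).\end{aligned}$$
By the definition of $\xi$,
$$\|h_{S\setminus J}\|^2\le\sum_{j\in S\setminus J}\sum_{i\in J}W_{ij}^2a_i^2+n^{-1/2}\sum_{j\in S\setminus J}u_j.$$
The last term is at most $\epsilon+o(1)$, by (P1) and (S4). With (S7) we obtain
$$y^\top Wy\le(s_*+\pi/s_*)\|a\|^2+\mu_*\|y'\|^2+O(\epsilon)\le\mu_*+O(\epsilon).\qquad∎$$

*Proof of Corollary 3.2.* Divide a large cube in $\mathbb R^k$ into small closed cubes. For convex $\Omega$, let $\Omega_-$ be the convex hull of the small cubes contained in $\Omega$. Let $\Omega_+$ be the union of the small cubes meeting $\Omega$ with the exterior of the large cube. Then $\Omega_-\subset\Omega\subset\Omega_+$, and only finitely many pairs of cells arise.

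Within a fixed cube, the $t$-neighbourhood of the boundary of a convex set has volume $O(t)$, uniformly over convex sets. So the grid can be chosen to make $\gamma(\Omega_+\setminus\Omega_-)$ uniformly as small as we wish. By (S6), $|S|\ge\pi_0n$ then forces $\gamma(\Omega_-)\ge\pi_0/2$.

For the convex cell $\Omega_-$, Theorem 2.2 gives
$$Q(\sqrt\pi)\succeq(\pi^{-1/2}+\pi^{1/2})I-\Theta\succeq2I-\Theta.$$
Since $\|\Theta\|\le2+o_P(1)$, we get $L(\Omega_-,\pm\Theta)=2+o_P(1)$. Apply Theorem 3.1 to each of the finitely many pairs. ∎

### S.6. Proof of Theorem 3.3

We use rigidity (Erdős, Yau and Yin, 2012). For a GOE of dimension $N$, scaled to have limiting support $[-2,2]$, and fixed $c>0$, the following holds with probability tending to one. For every $j$, the $j$th eigenvalue is within $N^{c-2/3}\min(j,N+1-j)^{-1/3}$ of its quantile. We take $c=0.01$.

Work on $\mathbf 1^\perp$, where the mean disappears and $G$ is a GOE block of dimension $n-1$. Write $G=V\Theta V^\top+G'$, where $V=X/\sqrt n$, $\Theta=2I+o_P(1)$, and $G'$ acts on $V^\perp$. The frame $V$ is Haar distributed and independent of the eigenvalues. By the joint eigenvalue density, given $(V,\Theta)$ the matrix $G'$ has density proportional to
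$$e^{-n\operatorname{tr}G'^2/4}\prod_{l\le k}\det(\Theta_{ll}-G')\,1\{G'\prec\Theta_{kk}I\}. \tag{S8}$$
This density is rotation invariant, and it is a Gaussian density times a log-concave function.

**Step 1: rotated blocks.** Put $\mathcal H_l=\mathcal H_{S_l}$, and let $O$ be an independent Haar orthogonal map of $\mathbf 1^\perp$. Then $O^\top GO$ is a GOE block independent of the partition. Given the partition, the compressions of $G$ to the spaces $O\mathcal H_l$ are therefore independent GOE blocks.

Let $\mathcal H$ be any of the spaces $\mathcal H_l$ or $O\mathcal H_l$, with projection $\Pi$. Put $\hat\pi=\dim\mathcal H/n$ and $\hat\Gamma=V^\top\Pi V$. With probability tending to one,
$$\pi_0/2\le\hat\pi\le1-\pi_0,\qquad cI\preceq\hat\Gamma\preceq(\hat\pi+o(1))I. \tag{S9}$$
For $O\mathcal H_l$, this holds because $\hat\Gamma=\hat\pi I+o_P(1)$. For $\mathcal H_l$, the matrix $\hat\Gamma$ is $|S_l|/n$ times the empirical covariance of the $x_j$, $j\in S_l$. The rows of $X$ are the image of independent Gaussian vectors under an affine map tending to the identity. The brackets in Section S.5 give a law of large numbers for their moments of order at most two, uniformly over convex sets. Theorem 2.2 now gives (S9).

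The families $(\mathcal H_l\cap V^\perp)_l$ and $(O\mathcal H_l\cap V^\perp)_l$ each consist of mutually orthogonal spaces, of dimensions $|S_l|-1-k$. By the invariance of (S8), the spectra of $G$ on the two families have the same law, jointly with $\Theta$ and the sizes $|S_l|$.

**Step 2: sticking.** Put $\mathcal N=\mathcal H\cap V^\perp$ and $\mu=\lambda_{\max}(G_{\mathcal N})+n^{-3/4}$. We claim that, with probability tending to one,
$$y^\top(\mu-G)y\ge c\|V^\top y\|^2\qquad\text{for all }y\in\mathcal H. \tag{S10}$$

By Step 1, interlacing and rigidity, the eigenvalues of $G_{\mathcal N}$ are within $n^{-0.65}$ of the semicircle quantiles on $[-2\sqrt{\hat\pi},2\sqrt{\hat\pi}]$. Let $R=(\mu-G_{\mathcal N})^{-1}$. The top $n^{1/8}$ eigenvalues contribute at most $n^{-1/8}$ to $n^{-1}\operatorname{tr}R$. The other quantiles are at distance at least $cn^{-7/12}$ from the edge. Comparison with the semicircle integral gives $n^{-1}\operatorname{tr}R=\sqrt{\hat\pi}+o_P(1)$.

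Fix a unit vector $b\in\mathbb R^k$ and put $w=\Pi V\hat\Gamma^{-1}b$. The algebraic identity (S2) applies with $G^\star=G$ and $h=0$. Since $G'$ is rotation invariant with norm and trace $O_P(1)$, we have $(Pw)^\top GPw=o_P(1)$.

Now condition on $V,\Theta,\mathcal H$ and $G_{\mathcal N}$. The remaining entries of $G'$ still have a Gaussian density times a log-concave function. Changing the sign on $\mathcal N$ preserves this density and sends $g$ to $-g$, so $g$ is centred. Theorem 2.2 yields
$$\mathbb E\,gg^\top\preceq\frac{\|Pw\|^2}nI,\qquad\operatorname{Var}\|R^{1/2}g\|\le\frac{\|R\|\,\|Pw\|^2}n=O(n^{-1/4}).$$
Hence $g^\top Rg\le\sqrt{\hat\pi}(\|w\|^2-1)+o_P(1)$. By (S9), the right side of (S2) is at least
$$\sqrt{\hat\pi}\,(\|w\|^2+1)-2-o_P(1)\ge\hat\pi^{-1/2}+\hat\pi^{1/2}-2-o_P(1).$$
This is bounded away from zero. The right side of (S2) is a quadratic form in $b$ with $O_P(1)$ coefficients, so a finite net of unit vectors proves (S10). The same proof applies to $-G$ with the same $V$, where the term $-2$ becomes $+2$.

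By (S10), $0\le\lambda_{\max}(G_{\mathcal H})-\lambda_{\max}(G_{\mathcal N})\le n^{-3/4}$. In view of Step 1, we may replace each $\mathcal H_l$ by $O\mathcal H_l$ without changing the joint limit. The $K$ block statistics then have independent $TW_1$ limits (Tracy and Widom, 1996), and $T([n])$ has a $TW_1$ limit.

**Step 3: independence from the parent.** Condition on the block dimensions. In $O^\top GO$, replace the spectra of the $K$ diagonal blocks by independent copies, keeping their eigenvectors and all other entries. The new matrix is again a GOE block, and it is independent of the original block spectra.

Let $\Delta$ be the difference of the two matrices, and let $v,v'$ be their top eigenvectors. Their top eigenvalues differ by at most $\max(|v^\top\Delta v|,|v'^\top\Delta v'|)$. The two terms have the same law.

Apply (S10), conjugated by $O$, to the projection $y$ of $v$ onto the top $n^{0.1}$ eigenvectors of one block. It gives $c\|y\|^4\le Cn^{-0.6}\|y\|^2$, so $\|y\|^2=O(n^{-0.6})$. The version for $-G$ gives the same bound at the lower edge. By rigidity,
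$$|v^\top\Delta v|\le Cn^{0.01-2/3}\big(n^{-0.6}+n^{-1/30}\big)=o(n^{-2/3}).$$
Thus $T([n])$ differs by $o_P(1)$ from a variable that is independent of the block spectra. ∎
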